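# The stochastic asymptotic phase of a hyperbolic chaotic oscillator has no zero-noise limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic phase of a stochastic oscillator is the argument of its $Q$-function, a slowly decaying complex eigenfunction of the backward operator. This phase was recently computed for a noisy chaotic system, although the noiseless system has no phase. We ask what becomes of it as the noise intensity $D$ tends to zero. For mixing hyperbolic attractors with one unstable direction, we derive a pointwise asymptotic formula at the scale $\sqrt D$ for every slow oscillatory mode of finite limiting frequency. The formula shows that the phase converges along no subsequence and on no set of positive measure. Under a non-lattice condition on periodic orbits, the phase becomes uniformly distributed and independent of the state, and the amplitude becomes lognormal. We give examples with arbitrarily large quality factor.

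## 1. Introduction

Phase reduction describes an oscillating system by a single angle. Thomas and Lindner [25] defined this angle for a diffusion as $\Psi=\arg Q$, where $Q$ is the slowest decaying complex eigenfunction of the backward operator. The definition is designed to recover the classical asymptotic phase of a limit cycle as the noise vanishes, and it makes sense for many other mechanisms of oscillation [20].

Kreider, Thomas, and Li [17] used a neural network to compute $\Psi$ for the Lorenz system with additive noise of intensity $D=5$. They observed that noise gives a phase to a chaotic system that otherwise has none. Their computation raises a question. *Does the phase $\Psi_D$ converge as $D\to0$?* A limit would be a canonical phase for deterministic chaos, to be compared with the constructions in [23, 26].

Much is known about the eigenvalues. For Anosov flows, Dyatlov and Zworski [9] proved that they converge to the Pollicott–Ruelle resonances, and that the spectral projections converge on spaces of distributions. See [4, 11] for maps, [7] for kinetic Brownian motion, and [8] for resonances of open systems. However, convergence of distributions gives no information about the argument or modulus of an eigenfunction. The physics literature describes passive scalar fields at the diffusive scale through finite-time stretching rates [1, 24], and that picture guides ours. Rigorous results on the limiting distributions include full support [27] and unique continuation from unstable leaves [19]. We know of no earlier pointwise asymptotic formula for the noisy eigenfunctions of a chaotic flow.

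Here we prove such a formula for hyperbolic attractors and use it to answer the question in the negative. Let $T$ be the time that a noisy orbit from $x$ needs to spread to macroscopic size. Near $x$, the eigenfunction equals $e^{-\lambda_DT}$ times a Gaussian average of a resonant state, taken along the unstable manifold reached at time $T$ (Theorem 3.2). None of these averages has constant argument, so the phase has no limit (Theorem 4.1). The fluctuations of $T$ then produce a uniform phase and a lognormal amplitude (Theorem 4.3).

We state our assumptions in §2, derive the formula in §3, and apply it to the phase in §4. Examples are given in §5. One compactness estimate is proved in the supplement.

## 2. Mathematical preliminaries

We consider Itô diffusions in $\mathbb R^n$,
$$dX=[f(X)+Db(X)]\,dt+\sqrt{2D}\,g(X)\,dW, \tag{2.1}$$
with $C^\infty$ coefficients and $a=gg^T$ positive definite. The backward operator is
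$$\mathcal L_D^\dagger=f\cdot\nabla+D\Big(b\cdot\nabla+\sum_{ij}a_{ij}\partial_i\partial_j\Big).$$
Let $\phi_t$ be the flow of $f$. We make three assumptions throughout.

**(A1)** The field $f$ points strictly into a smooth bounded domain $\Omega$. The attractor $K=\bigcap_{t\ge0}\phi_t(\overline\Omega)$ is a topologically mixing hyperbolic set without equilibria. Its splitting $E^u\oplus\mathbb Rf\oplus E^s$ has $\dim E^u=1$ and $\|d\phi_t|_{E^s}\|\le Ce^{-\Lambda_st}$.

**(A2)** Along a sequence $D\to0$, nonzero functions $Q_D\in C^\infty(\overline\Omega)$ satisfy $\mathcal L_D^\dagger Q_D=\lambda_DQ_D$, with $\lambda_D=\mu_D+i\omega_D$ and $\mu_D\le0$. Moreover $\lambda_D\to\lambda=\mu+i\omega\neq0$ and $|\mu|<\Lambda_s$.

**(A3)** There is a compact $V_0\subset\Omega$ with $\sup_\Omega|Q_D|\le D^{-C}\sup_{V_0}|Q_D|$.

Assumption (A2) says that the mode keeps a finite frequency and decays more slowly than the stable directions contract. It need not be the leading mode. We write $\Psi_D=\arg Q_D$, and put $e^{ik\Psi_D}=0$ where $Q_D=0$.

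Assumption (A3) replaces a boundary condition, and it is automatic for a reflecting boundary. Indeed, let $w=e^{-\beta\operatorname{dist}(x,\partial\Omega)}$ with $\beta$ large. For small $D$ we have $(\mathcal L_D^\dagger-\mu_D)w<0$ on a fixed collar of $\partial\Omega$, and $w$ has positive outward conormal derivative. Applied to the real parts of $e^{i\theta}Q_D$, the maximum principle shows that $|Q_D|/w$ attains its maximum over the collar on the inner edge.

**Stochastic flow.** Cut off the coefficients outside a neighborhood of $\overline\Omega$, and let $\Phi_t$ be the stochastic flow of (2.1). On bounded time intervals and for all $r,p$, the standard small-noise estimates [13, 18] give
$$\mathbb E\sup_t\|\Phi_t-\phi_t\|_{C^r}^p\le CD^{p/2},\qquad \frac{\Phi_tx-\phi_tx}{\sqrt D}\to\sqrt2\int_0^td\phi_{t-s}(\phi_sx)\,g(\phi_sx)\,dW_s. \tag{2.2}$$
The limit holds in probability, uniformly in $x$ and $t$.

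**Hyperbolic geometry.** We use the following standard facts [5, 12].

- The weak stable leaves foliate $\overline\Omega$, and their tangent hyperplanes $E^{ws}$ are Hölder continuous. Their local holonomies are absolutely continuous, with Jacobians bounded above and below.
- The derivative $d\phi_t$ is bounded on $E^{ws}$ and contracts $E^{ws}/\mathbb Rf$ exponentially.
- Every weak unstable leaf is contained and dense in $K$. Every weak stable leaf meets every curve transversal to $E^{ws}$.
- The Sinai–Ruelle–Bowen (SRB) measure has absolutely continuous conditional measures on unstable leaves.

Let $\nu(x)$ be normal to $E^{ws}(x)$ with $|g^T\nu|=1$. Its sign is chosen at one point and continued along orbits. Put $e=a\nu$, so that $\nu\cdot e=1$. The stretching factor $J_t>0$ is defined by $d\phi_t(x)^T\nu(\phi_tx)=J_t(x)\nu(x)$. It is a multiplicative cocycle and grows exponentially. Splitting vectors along $e$ and $E^{ws}$ and summing a geometric series gives
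$$|d\phi_t(x)w|\le C_0\big(J_t(x)|\nu(x)\cdot w|+|w|\big),\qquad t\ge0. \tag{2.3}$$

For $y\in K$, the strong unstable leaf has a smooth parametrization $\gamma_y:\mathbb R\to W^u(y)$ with
$$\gamma_y(0)=y,\qquad \nu(y)\cdot\gamma_y'(0)=1,\qquad \phi_t\gamma_y(s)=\gamma_{\phi_ty}(J_t(y)s). \tag{2.4}$$
It depends continuously on $y$ in $C^\infty_{\rm loc}$. Two such parametrizations of one leaf differ by an affine map [15, 16].

Fix $L\ge3C_0$ so large that $e$ and $E^u$ lie strictly inside the cone $|w|\le L|\nu\cdot w|$. Call a regular curve *admissible* if its tangents lie in this cone.

**Lemma 2.1.** *There are $t_0\ge2$ and constants $C_i$ with the following property. Apply to a straight admissible segment any number of maps, each sufficiently $C^r$-close to $\phi_\tau$, where $t_0\le\tau\le2t_0$. The resulting curve $c$ is admissible, and*
$$|c^{(i)}|\le C_i|c'|^i,\qquad 2\le i\le r. \tag{2.5}$$

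*Proof.* For large $t_0$, (2.3) shows that each map sends the cone strictly into itself. It stretches vectors in the cone by at least $J_\tau/C$ and all vectors by at most $CJ_\tau$, with $C$ independent of $t_0$. Take $t_0$ so large that $J_\tau\ge2C^3\ge 2$. Suppose (2.5) holds at lower orders. By the chain rule, one step turns the ratio $\rho=|c^{(i)}|/|c'|^i$ into at most $\rho/2+C_i'$. Induction on $i$ finishes the proof. ∎

**The spreading time.** Define
$$v(x)=\int_0^\infty J_t(x)^{-2}\,dt,\qquad \Theta_t(x)=\int_0^t\frac{ds}{v(\phi_sx)}.$$
The function $v$ is positive and Hölder continuous. Since $\int_t^\infty J_s^{-2}ds=J_t^{-2}v(\phi_tx)$, logarithmic differentiation gives $e^{\Theta_t}=J_t^2v(x)/v(\phi_tx)$. We define $T=T_D(x)$ by
$$\Theta_T(x)=\log(1/D),\qquad\text{that is,}\qquad \sqrt D\,J_T(x)=\sqrt{v(\phi_Tx)/v(x)}. \tag{2.6}$$
Thus $T\asymp\log(1/D)$. Let $y_D(x)$ be a point of $K$ nearest to $\phi_Tx$, with the sign of $\nu$ inherited from $x$.

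## 3. The $Q$-function at the diffusive scale

We proceed in five steps. Step 1 constructs a family of profiles and states the formula. Steps 2–4 prove it, and Step 5 shows that the profiles are nondegenerate.

### 3.1. Step 1: the resonant state and its profiles

Let $\Gamma$ be the set of nonzero covectors parallel to $\nu$.

**Proposition 3.1.** *After multiplication by positive constants and passage to a subsequence, $\sup_\Omega|Q_D|\le D^{-C}$ and $Q_D$ converges to a distribution $Q_*\neq0$. Its wavefront set lies in $\Gamma$, and $Q_*\circ\phi_t=e^{\lambda t}Q_*$.*

*There is also an integer $r$ with the following property. Consider a $C^r$-bounded family of curves in a compact subset of $\Omega$, defined on intervals of bounded length, with $|\nu\cdot c'|$ bounded below. For test functions $\zeta$, the integrals $I_D(c,\zeta)=\int Q_D(c(s))\zeta(s)\,ds$ converge to $\langle Q_*\circ c,\zeta\rangle$. Uniformly in $D$,*
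$$|I_D(c,\zeta)|\le C\|\zeta\|_{C^r},\qquad |I_D(c,\zeta)-I_D(\tilde c,\zeta)|\le C\|c-\tilde c\|_{C^r}\|\zeta\|_{C^r}. \tag{3.1}$$

For Anosov flows this is a consequence of [9]. The supplement gives a proof for attractors by the cone method of [3, 11].

For $y\in K$, put $q_y=Q_*\circ\gamma_y\in\mathcal D'(\mathbb R)$. By (3.1) and (2.4), $q_y$ depends continuously on $y$, and
$$q_{\phi_ty}(J_t(y)s)=e^{\lambda t}q_y(s). \tag{3.2}$$
Flowing backward until $[-R,R]$ shrinks to $[-1,1]$ gives $|\langle q_y,\zeta\rangle|\le CR^{r+1}\|\zeta\|_{C^r}$ for $\zeta$ supported in $[-R,R]$, $R\ge1$. We may therefore define the *profile*
$$F_y(\sigma)=\frac1{\sqrt{4\pi}}\int_{\mathbb R}q_y\big(\sqrt{v(y)}\,s\big)\,e^{-(s-\sigma)^2/4}\,ds .$$
It is entire in $\sigma$ and depends continuously on $y$ in $C^\infty_{\rm loc}$. Changing the sign of $\nu(y)$ replaces $\sigma$ by $-\sigma$.

**Theorem 3.2.** *Along the subsequence of Proposition 3.1,*
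$$Q_D(x+\sqrt D\,z)=e^{-\lambda_DT_D(x)}\left[F_{y_D(x)}\!\left(\frac{\nu(x)\cdot z}{\sqrt{v(x)}}\right)+o(1)\right]. \tag{3.3}$$
*The error and all its $z$-derivatives tend to zero uniformly for $x$ in compact subsets of $\Omega$ and $z$ in bounded sets.*

### 3.2. Step 2: following a noisy orbit

Let $x_D$ range over a compact subset of $\Omega$, let $z$ be bounded, and put $T=T_D(x_D)$. Divide $[0,T]$ into $N=\lfloor T/t_0\rfloor$ steps of equal length $\tau$. Write $x_j=\phi_{j\tau}x_D$ and $\mathsf J_j=J_{j\tau}(x_D)$, so that $\mathsf J_{j+1}\ge2\mathsf J_j$. Let $\Phi^j$ be the stochastic flow over step $j$.

By (2.2) and a union bound, there is a random variable $A\ge2$, with all moments bounded uniformly in $D$, that controls every step. Namely, throughout step $j$ the stochastic flow is within $\sqrt D\,A(1+j)$ of the deterministic flow in $C^{r+1}$.

The event $\mathcal G=\{A\le D^{-1/10}\}$ has probability $1-O(D^\infty)$. On it, these perturbations are uniformly small, and the orbit from $X_0=x_D+\sqrt Dz$ stays in a fixed compact subset of $\Omega$. Put $X_{j+1}=\Phi^j(X_j)$. Itô's formula, stopped on leaving a slightly larger set, and the bound $|Q_D|\le D^{-C}$ give
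$$p_D(z):=e^{\lambda_DT}Q_D(x_D+\sqrt Dz)=\mathbb E[Q_D(X_N);\mathcal G]+O(D^\infty). \tag{3.4}$$

We work on $\mathcal G$. Put $d_j=X_j-x_j$, $n_j=\Phi^j(X_j)-\phi_\tau(X_j)$, and $\epsilon_j=\sqrt D\,A\mathsf J_j$. Then
$$d_{j+1}=d\phi_\tau(x_j)d_j+n_j+O(|d_j|^2). \tag{3.5}$$
By (2.3), $|d_j|\le C\mathsf J_j\big(\sqrt DA+\sum_{i<j}|d_i|^2/\mathsf J_i\big)$. As long as $\epsilon_j\le c_1$, a small constant, induction and pairing with $\nu(x_j)$ give
$$|d_j|\le C\epsilon_j,\qquad \nu(x_j)\cdot d_j=\sqrt D\,\mathsf J_j\big(\nu(x_D)\cdot z+Z_j\big)+O(\epsilon_j^2), \tag{3.6}$$
where
$$Z_j=D^{-1/2}\sum_{i<j}\mathsf J_{i+1}^{-1}\,\nu(x_{i+1})\cdot n_i .$$

Now replace $z$ by $z+se_0$, where $e_0$ is close to $e(x_D)$ and $s$ is bounded. The tangents $w_j=\partial_sX_j$ obey $w_{j+1}=(d\phi_\tau(x_j)+O(\epsilon_j))w_j$. In the same range of $j$, Gronwall's inequality gives
$$|w_j|\le C\sqrt D\,\mathsf J_j,\qquad \nu(x_j)\cdot w_j=\sqrt D\,\mathsf J_j\big(\nu(x_D)\cdot e_0+O(\epsilon_j)\big).$$
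Hence $|w_j|\asymp\sqrt D\,\mathsf J_j$. Since $\sqrt D\,\mathsf J_N\asymp1$, the condition $\epsilon_j\le c_1$ fails only in the last $O(\log A)$ steps. Each of these changes lengths by a bounded factor.

The curve $c_D(s)=X_N$ therefore satisfies $A^{-C}\le|c_D'|\le A^C$, and Lemma 2.1 applies to it. Parametrize it by arclength and cut it into at most $A^C$ arcs of length at most one. Then (3.1) gives
$$|I_D(c_D,\zeta)|\le A^C\|\zeta\|_{C^r}. \tag{3.7}$$
Taking expectations and integrating over parallel lines, we find that $p_D$ is bounded in a fixed local Sobolev space of negative order, uniformly in $x_D$.

### 3.3. Step 3: the Gaussian on the unstable leaf

By compactness, it suffices to prove (3.3) along sequences with $x_D\to x$ and $x_N\to y\in K$, and with converging normals. Take $e_0=e(x)$ and put $\kappa=\sqrt{v(y)/v(x)}$. Note that $\tau\to t_0$.

Each fixed term of $Z_j$ converges by (2.2), and the $i$th term is bounded by $CA(1+i)2^{-i}$. So, for each fixed $l$,
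$$Z_{N-l}\to Z=\sqrt2\int_0^\infty J_t(x)^{-1}\nu(\phi_tx)^Tg(\phi_tx)\,dW_t$$
in probability. The variable $Z$ is a centered Gaussian of variance $2v(x)$. We claim that, in probability,
$$c_D(s)\to\gamma_y(\kappa\xi),\qquad \xi=\nu(x)\cdot z+s+Z. \tag{3.8}$$

Take any joint limit in law of $A$, $Z$ and the points $X_{N-l}$, $l\ge0$, and call the limiting points $Y_l$. Then $\phi_{t_0}Y_{l+1}=Y_l$. Put $y_l=\phi_{-lt_0}y$ and $\delta_l=\kappa/J_{lt_0}(y_l)$. By (2.6), $\delta_l$ is the limit of $\sqrt D\,\mathsf J_{N-l}$. For all large $l$, (3.6) gives
$$|Y_l-y_l|\le CA\delta_l,\qquad \nu(y_l)\cdot(Y_l-y_l)=\delta_l\xi+O(A^2\delta_l^2).$$
The first relation shows that $Y_0\in W^u(y)$, say $Y_0=\gamma_y(s')$. Then $Y_l=\gamma_{y_l}(s'\delta_l/\kappa)$ by (2.4), and the second relation forces $s'=\kappa\xi$. This proves (3.8).

The bounds on $r+1$ derivatives from Step 2 improve (3.8) to convergence in $C^r$, in probability. Proposition 3.1 then gives the limit of $I_D(c_D,\zeta)$, and (3.7) gives uniform integrability. Since $\kappa Z$ has variance $2v(y)$, (3.4) yields
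$$\int p_D(z+se_0)\zeta(s)\,ds\to\int F_y\!\left(\frac{\nu(x)\cdot z+s}{\sqrt{v(x)}}\right)\zeta(s)\,ds .$$
Thus (3.3) holds in the sense of distributions in $z$.

### 3.4. Step 4: pointwise convergence

For small $|t|$, put $x_t=\phi_tx_D$ and $P(t,z)=e^{\lambda_D(T-t)}Q_D(x_t+\sqrt Dz)$. Then
$$\partial_tP+\Big[\frac{f(x_t+\sqrt Dz)-f(x_t)}{\sqrt D}+\sqrt D\,b\Big]\cdot\nabla_zP+\sum_{ij}a_{ij}\partial_{z_i}\partial_{z_j}P=0,$$
with $a$ and $b$ evaluated at $x_t+\sqrt Dz$. This equation is uniformly backward parabolic, and its coefficients are locally bounded in $C^\infty$ uniformly in $D$.

Since $|T_D(x_t)-T|\le C$, Step 2 bounds every time slice of $P$ in a fixed negative Sobolev space. Interior parabolic estimates then bound $p_D=P(0,\cdot)$ in $C^\infty_{\rm loc}$. Together with Step 3, this proves Theorem 3.2. ∎

### 3.5. Step 5: the profiles are nondegenerate

Part (a) of the next lemma is an analogue for attractors of the support theorems in [19, 27].

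**Lemma 3.3.**

(a) *No $q_y$ vanishes identically.*

(b) *The limiting eigenvalue has $\mu<0$.*

(c) *No $F_y$ maps $\mathbb R$ into a closed ray $e^{i\theta}[0,\infty)$.*

*Proof.* Consider the following three properties of $q_y$: being zero, being constant, and being a complex multiple of a nonnegative measure. Each is preserved by reparametrization, by (3.2), and by limits of distributions. Weak unstable leaves are dense in $K$. So if one $q_y$ has one of these properties, then every $q_y$ has it.

(a) Suppose every $q_y$ vanishes. Then $Q_*$ restricts to zero on each local weak unstable leaf, since in the coordinates $\phi_t\gamma_y(s)$ it equals $e^{\lambda t}q_y(s)$.

Let $c$ be a short straight admissible segment near $K$, and let $t$ be a large multiple of $t_0$. Use a partition of unity to cut $\phi_t\circ c$ into unit-speed arcs $c_j$ of small fixed length. By (2.5),
$$\langle Q_*\circ c,\zeta\rangle=e^{-\lambda t}\sum_jm_j\langle Q_*\circ c_j,\zeta_j\rangle,\qquad \sum_jm_j\le C.$$
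Here $m_j$ is the length of the preimage of $c_j$, and all derivatives of $c_j$ and $\zeta_j$ are bounded uniformly.

Slide $c$ along strong stable leaves onto a local weak unstable leaf. After time $t$, corresponding points are within $Ce^{-\Lambda_st}$ of each other. Hence each $c_j$ lies within this distance of a single local weak unstable leaf. Let $\tilde c_j$ be its nearest-point projection onto that leaf. All derivatives of $\tilde c_j$ are bounded, so interpolation gives $\|c_j-\tilde c_j\|_{C^r}\le Ce^{-\Lambda t}$ for any $\Lambda<\Lambda_s$.

Since $Q_*\circ\tilde c_j=0$, (3.1) bounds $|\langle Q_*\circ c,\zeta\rangle|$ by $Ce^{(|\mu|-\Lambda)t}$. By (A2) we may take $\Lambda>|\mu|$, and the bound tends to zero. Thus $Q_*$ vanishes near $K$. The identity $Q_*=e^{-\lambda t}Q_*\circ\phi_t$ then gives $Q_*=0$, a contradiction.

(b) Suppose $\mu=0$, so that $\omega\ne0$. By (3.2), the averages $\int q_y(\epsilon s)\zeta(s)\,ds$ are bounded uniformly in $y\in K$ and $0<\epsilon\le1$. Changes of base point on a leaf are affine, so the mollifications of $q_y$ are locally uniformly bounded. Hence $q_y\in L^\infty_{\rm loc}$.

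Choose $y$ so that $0$ is a Lebesgue point of $q_y$. By (3.2), $q_{y'}$ is constant for any limit point $y'$ of $\phi_ty$ as $t\to\infty$. So every $q_y$ is a constant, which is nonzero by (a). These constants form a continuous function on $K$ with $q_{\phi_ty}=e^{i\omega t}q_y$. This contradicts topological mixing.

(c) Suppose $F_y$ takes values in a ray. By (3.2), so does a Gaussian mollification of $q_{\phi_{-t}y}$ whose width tends to zero as $t\to\infty$. Passing to a limit, some $q_{y'}$ is a multiple of a nonnegative measure, and hence all are. By (a), every profile then has no real zero and has constant argument.

Let $V=\phi_1(\overline\Omega)$. Theorem 3.2 now gives $c_0\le|Q_D|\le D^{-C}$ and $D|\nabla\Psi_D|^2\to0$ uniformly on $V$, with $c_0>0$. By (b), for small $D$,
$$\mathcal L_D^\dagger|Q_D|=\big(\mu_D+D\,\nabla\Psi_D^Ta\nabla\Psi_D\big)|Q_D|\le\tfrac12\mu|Q_D|\quad\text{on }V.$$
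So $e^{|\mu|t/2}|Q_D(X_t)|$, stopped on leaving $V$, is a supermartingale. Start it in $K$ and take $t=C'\log(1/D)$. As in Step 2, the probability of leaving $V$ by this time tends to zero. Therefore $\frac12c_0D^{-C'|\mu|/2}\le D^{-C}$, which is false for large $C'$. ∎

## 4. Loss of the phase in the zero-noise limit

Let $m$ denote either Lebesgue measure on $\Omega$ or the SRB measure on $K$. Locally, both are averages of absolutely continuous measures on smooth arcs transversal to $E^{ws}$. By Fubini's theorem, we may work on one such arc $c$ at a time.

Give $c$ the $C^1$ parametrization with $\nu\cdot c'=\sqrt v$. For $x=c(s)$ and bounded $\sigma$, Theorem 3.2 reads
$$Q_D\big(c(s+\sqrt D\sigma)\big)=e^{-\lambda_DT_D(x)}\big[F_{y_D(x)}(\sigma)+o(1)\big]. \tag{4.1}$$
By Lemma 3.3(c) and compactness, there is an $R$ such that no profile maps $[-R,R]$ into a ray. For $k\in\mathbb Z$, define
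$$H_k(y)=\frac1{2R}\int_{-R}^R\Big(\frac{F_y(\sigma)}{|F_y(\sigma)|}\Big)^kd\sigma .$$
The zeros of $F_y$ are isolated, so $H_k$ is continuous on $K$. It does not depend on the sign of $\nu$.

Let $h\in L^1$. Shift $s$ by $\sqrt D\sigma$, use the continuity of translations in $L^1$, and average (4.1) over $\sigma$. This gives
$$\int h(s)e^{ik\Psi_D(c(s))}ds=\int h(s)\,e^{-ik\omega_DT_D(c(s))}H_k\big(y_D(c(s))\big)\,ds+o(1). \tag{4.2}$$

**Theorem 4.1.** *Along the subsequence of Proposition 3.1, there is $\delta_0>0$ such that*
$$\limsup_{D\to0}\Big|\int h\,e^{i\Psi_D}\,dm\Big|\le(1-\delta_0)\int|h|\,dm\qquad\text{for all }h\in L^1(m).$$
*Consequently, whatever constants $\theta_D$ are chosen, no subsequence of $\Psi_D+\theta_D$ converges in measure, modulo $2\pi$, on any set of positive $m$-measure.*

*Proof.* By the choice of $R$, $\max_K|H_1|<1$, so the inequality follows from (4.2). Suppose a subsequence converged to $\Psi_*$ on a set $E$. Apply Proposition 3.1 to that subsequence and take $h=1_Ee^{-i\Psi_*}$. Then $m(E)\le(1-\delta_0)m(E)$, so $m(E)=0$. ∎

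Formula (4.1) locates the obstruction: the phase varies by a definite amount on every transversal arc of length $C\sqrt D$. It also applies to real modes, such as the isostable coordinates of [21]. Their profiles change sign in $[-R,R]$, so their zero sets are $C\sqrt D$-dense in compact subsets of $\Omega$.

To identify the limit law, we add a condition on periodic orbits.

**(N)** The closed subgroup of $\mathbb R^2$ generated by the pairs $(P,\log J_P(p))$, where $p$ has period $P$, contains $\mathbb R\times\{0\}$.

By Kronecker's theorem, (N) holds whenever three such pairs have rationally independent $2\times2$ determinants. The next proof uses weak limits, in the spirit of Babillot's argument for mixing [2].

**Lemma 4.2.** *Assume (N). Let $H\in C(\overline\Omega)$ and $\beta_D\to\beta\ne0$. Then $e^{-i\beta_DT_D(x)}H(\phi_{T_D(x)}x)$ tends weakly to zero on every smooth transversal arc $c$.*

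*Proof.* For $u\in\mathbb R$, put $G_D(x,u)=e^{-i\beta_DT}H(\phi_Tx)$, where now $\Theta_T(x)=\log(1/D)+u$. For fixed $t,u$ and small $D$,
$$G_D\big(\phi_tx,\,u-\Theta_t(x)\big)=e^{i\beta_Dt}G_D(x,u). \tag{4.3}$$
These functions are bounded and uniformly equicontinuous in $u$. They are also uniformly equicontinuous along local weak stable leaves, because $1/v$ is Hölder.

Pass to a subsequence along which, for every $u$, the functions $G_D(\cdot,u)$ have weak-* limits $U(s,u)$ on $c$ and $U_p(\sigma,u)$ on $\gamma_p([-1,1])$. Here $p$ runs over one point of each periodic orbit. Suppose $U\ne0$. Choose $s_0$ that is a Lebesgue point of $U(\cdot,u)$ for all $u$, and such that $\alpha(u)=U(s_0,u)$ is not identically zero. Equicontinuity in $u$ makes this choice possible and makes $\alpha$ continuous.

Fix $p$ of period $P$, and put $\ell=\Theta_P(p)=2\log J_P(p)$. We claim that
$$\alpha(u-\ell)=e^{i\beta P}\alpha(u). \tag{4.4}$$
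Fix $\delta>0$, and write $\approx$ for equality up to an error that tends to zero uniformly with $\delta$.

Flow $c([s_0-\epsilon,s_0+\epsilon])$ until it has unit length. By compactness, its middle third then crosses a fixed compact piece of the weak stable leaf of $p$. Continue for a time bounded in terms of $\delta$. The inclination lemma and (2.5) give a time $t$ and an interval $I\subset[s_0-\epsilon,s_0+\epsilon]$ with the following properties.

- The length of $I$ is at least $c_\delta\epsilon$.
- A weak stable holonomy moving points by at most $\delta$ carries $\phi_tc(I)$ onto $\gamma_p([-\delta,\delta])$.
- The induced map $s\mapsto\sigma(s)$ has distortion bounded independently of $\epsilon$.

Backward images of $\phi_tc(I)$ shrink exponentially, so $\Theta_t\circ c\approx\rho$ on $I$ for a constant $\rho$. Taking weak limits in (4.3) gives
$$U_p(\sigma(s),u'-\rho)\approx e^{i\beta t}U(s,u')\quad\text{for almost every }s\in I.$$
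Use this for $u'=u$ and $u'=u-\ell$. Since $s_0$ is a Lebesgue point, both relations $U_p(\sigma,u'-\rho)\approx e^{i\beta t}\alpha(u')$ hold on a subset of $[-\delta,\delta]$ whose relative measure tends to one as $\epsilon\to0$.

Let $J$ be the signed unstable multiplier of $p$. Again by (4.3),
$$U_p(J\sigma,u-\ell-\rho)\approx e^{i\beta P}U_p(\sigma,u-\rho)\quad\text{for almost every }|\sigma|\le\delta .$$
For small $\epsilon$, we can choose such a $\sigma$ with both $\sigma$ and $J\sigma$ in the subset above. Hence $\alpha(u-\ell)\approx e^{i\beta P}\alpha(u)$, and letting $\delta\to0$ proves (4.4).

The pairs $(P,\ell)\in\mathbb R^2$ for which (4.4) holds for all $u$ form a closed group. By (N), it contains $(\pi/\beta,0)$. Thus $\alpha=-\alpha$, a contradiction. ∎

Under the SRB measure, $(\log J_t-\Lambda_ut)/\sqrt t$ converges in law to $\mathcal N(0,\varsigma^2)$, where $\Lambda_u$ is the positive Lyapunov exponent [6]. The variance vanishes only if $\log J_P=\Lambda_uP$ on every periodic orbit, which (N) excludes.

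**Theorem 4.3.** *Assume (N) and $\omega\neq0$. Let $x$ be a random point whose law is absolutely continuous with respect to $m$.*

(a) *The pair $(x,\Psi_D(x))$ converges in law to $(x,\vartheta)$, where $\vartheta$ is uniform on the circle and independent of $x$.*

(b) *With $S=\log(1/D)$ and the normalization of Proposition 3.1,*
$$\frac{\log|Q_D(x)|-|\mu_D|S/(2\Lambda_u)}{\sqrt S}\ \Longrightarrow\ \mathcal N\Big(0,\frac{\mu^2\varsigma^2}{2\Lambda_u^3}\Big).$$

*Proof.* The limits do not depend on the subsequence, so we may use the one from Proposition 3.1.

(a) Extend $H_k$ continuously to $\overline\Omega$. Apply Lemma 4.2 with $\beta_D=k\omega_D$ to (4.2). This gives $\int he^{ik\Psi_D}dm\to0$ for all $h\in L^1(m)$ and $k\ne0$. By (4.1), the probability that $Q_D(x)=0$ tends to zero. Weyl's criterion proves (a).

(b) Shift $x$ along its arc by $\sqrt D\sigma$, with $\sigma$ independent and uniform on $[-1,1]$. This changes its law by $o(1)$ in total variation. The variables $\log|F_y(\sigma)|$ are tight uniformly in $y$, since the profiles form a compact family of nonzero analytic functions. By (4.1), we may therefore replace $\log|Q_D|$ by $|\mu_D|T_D$.

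By Eagleson's theorem [10], the central limit theorem for $\log J_t$ holds for every law absolutely continuous with respect to the SRB measure. It extends to laws absolutely continuous with respect to Lebesgue measure, because stable holonomy is absolutely continuous and changes $\log J_t$ by a bounded amount. Finally, by (2.6), the event $T_D\le t$ is the event $\log J_t\ge S/2+O(1)$. Taking $t=S/(2\Lambda_u)+u\sqrt S$ shows that $(T_D-S/(2\Lambda_u))/\sqrt S$ converges in law to $\mathcal N(0,\varsigma^2/(2\Lambda_u^3))$. ∎

## 5. Examples

### 5.1. A chaotic oscillator with arbitrarily large quality factor

Let $\mathsf A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2$. It fixes $0$ and has two orbits of period two. Choose a smooth $\varrho$ of mean zero with $\varrho(0)=0$, whose sums over these two orbits are $1$ and $\sqrt2$. Let $Y$ generate the suspension flow with roof $1+\epsilon\varrho$ on the mapping torus $M$.

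The orientable three-manifold $M$ is parallelizable, so it embeds in some $\mathbb R^n$ with a tubular neighborhood $\Omega\cong M\times B$, where $B$ is a ball. With $w\in B$, take
$$\mathcal L_D^\dagger=Y-w\cdot\nabla_w+D(\Delta_M+\Delta_w)$$
and a reflecting boundary. This operator has the form in §2.

Put $\ell_0=\log\frac{3+\sqrt5}2$. The three orbits give the pairs $(1,\ell_0)$, $(2+\epsilon,2\ell_0)$ and $(2+\sqrt2\epsilon,2\ell_0)$. The group they generate contains $(\epsilon,0)$ and $(\sqrt2\epsilon,0)$. So, for small $\epsilon\neq0$, condition (N) holds, the flow is mixing, and (A1) holds with $\Lambda_s=1/2$.

The resonances of $Y$ are the values of $\lambda$ for which $1$ is an eigenvalue of $u\mapsto e^{-\lambda(1+\epsilon\varrho)}u\circ\mathsf A$ on an anisotropic space [3, 22]. The operator $u\mapsto u\circ\mathsf A$ has the simple eigenvalue $1$, and on a suitable such space the rest of its spectrum lies in an arbitrarily small disc. With the weight $e^{-z\varrho}$, the simple eigenvalue becomes $\exp(\eta z^2/2+O(z^3))$. Here $\eta$ is the asymptotic variance of $\varrho$, which is positive because $\varrho$ is not a coboundary.

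Fix a frequency window $|\operatorname{Im}\lambda|\le\omega_{\max}$ with $\omega_{\max}>2\pi$. For small $\epsilon$, the resonances in it with $\operatorname{Re}\lambda\ge-1/2$ are therefore simple and of the form
$$\lambda_k=2\pi ik-2\pi^2\eta\,\epsilon^2k^2+O(\epsilon^3),\qquad k\in\mathbb Z .$$
By [9, Theorem 1], the eigenvalues of $Y+D\Delta_M$ converge to the resonances, with multiplicity, on compact sets. The nonzero eigenvalues of the reflected Ornstein–Uhlenbeck operator on $B$ are at most $-1$.

Hence, for small $D$, the slowest nontrivial mode in the window is a simple conjugate pair tending to $\lambda_{\pm1}$. Its quality factor is approximately $1/(\pi\eta\epsilon^2)$, and (A2) and (A3) hold. However large this factor is, Theorem 4.3 shows that the phase becomes independent of the state as $D\to0$.

### 5.2. Sharpness of the condition $|\mu|<\Lambda_s$

In the same example, give the complex coordinate $w_1+iw_2$ the drift $(-\frac14+i)(w_1+iw_2)$. Then (A1) holds with $\Lambda_s=\frac14$. For every $D$, the function $Q_D=w_1+iw_2$ solves the eigenvalue equation with $\lambda_D=-\frac14+i$ and satisfies (A3). Its phase does not depend on $D$. The strict inequality in (A2) therefore cannot be relaxed. It excludes modes that vanish on the attractor and describe only the approach to it.

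## 6. Discussion

On a hyperbolic chaotic attractor, the eigenvalue of a slow mode can converge, and its eigenfunction can converge as a distribution, while its phase has no limit. Formula (3.3) explains why. The phase at $x$ is read from the state reached after a time of order $\log(1/D)$. Lowering the noise makes it depend on an ever longer stretch of a chaotic orbit. In contrast to the limit cycle case, the stochastic phase depends on the noise level in an essential way.

This bears on solvers such as that of [17]. At any fixed $D$ the $Q$-function is smooth. For small $D$, however, an approximation of its phase must resolve the length $\sqrt D$ across the stable leaves, everywhere in the trapping region. The loss of the large-scale phase may be slow. A heuristic computation for §5.1 suggests that its overlap with a fixed smooth phase decays like $D^{|\mu|/(2\Lambda_u)}$. We have not proved this rate.

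Two limitations remain. First, we assume that the frequency stays bounded. In §5.1 we showed that the mode is the slowest in a prescribed window, and we did not exclude slower modes whose frequency diverges as $D\to0$. Second, the Lorenz attractor contains an equilibrium and does not satisfy (A1). We expect the conclusion of Theorem 4.3(a) to hold for it, but a proof would have to control passages near that equilibrium.

## Supplement: proof of Proposition 3.1

We use the standard pseudodifferential calculus [14], and write $\|\cdot\|_s$ for the $H^s$ norm. Put $M_D=\sup_\Omega|Q_D|$. Elliptic estimates on balls of radius $D$ give $|\partial^\alpha Q_D|\le CD^{-|\alpha|}M_D$ on compact subsets of $\Omega$. Call a term *negligible* if it is $O(D^\infty)M_D$ in every $C^j$ norm. We omit negligible terms until the normalization below.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $V_0\cup\phi_1(\overline\Omega)$, and put $u=\chi Q_D$. Fix $t\ge2$ and a large $j$. Let $\mathcal E$ be the event $\sup_{s\le t}\|\Phi_s-\phi_s\|_{C^j}\le D^{1/3}$. Apply Itô's formula to $Q_D$ times a larger cutoff, and use (2.2) on the complement of $\mathcal E$. For any $\chi'\in C_c^\infty(\Omega)$, this gives
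$$\chi'Q_D=e^{-\lambda_Dt}\,\mathbb E[\chi'\,u\circ\Phi_t;\mathcal E]. \tag{S1}$$
In particular, $\|\chi'Q_D\|_s\le C\|u\|_s$ for every $s$.

**Covectors.** Put $\xi_t=d\phi_t(x)^{-T}\xi$. Let $|\xi|_{ws}$ be the norm of the restriction of $\xi$ to $E^{ws}$, and let $\mathcal C_\epsilon=\{|\xi|_{ws}<\epsilon|\xi|\}$, a conic neighborhood of $\Gamma$. By (2.3),
$$|\xi_t|_{ws}\ge C^{-1}|\xi|_{ws},\qquad |\xi_t|\le C\big(|\xi|/J_t+|\xi_t|_{ws}\big).$$
So for every small $\epsilon$ there is a $t\geq 2$ such that $\xi\notin\mathcal C_\epsilon$ implies $\xi_t\notin\mathcal C_{3\epsilon}$. Since $E^{ws}/\mathbb Rf$ is contracted, we can also arrange that $|\xi_t|\ge3|\xi|$ when $\xi\notin\mathcal C_\epsilon$ and $\xi\cdot f=0$.

**Regularity away from $\Gamma$.** Let $B$ be an operator of order zero, microsupported outside $\mathcal C_\epsilon$ and microlocally equal to the identity outside $\mathcal C_{2\epsilon}$. Split $B=B_1+B_2$, with symbols between $0$ and $1$. We require $\xi\cdot f\ne0$ on the microsupport of $B_1$, and $|\xi_t|>2|\xi|$ on that of $B_2$.

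On the microsupport of $B_1$, for large $|\xi|$, the symbol $p$ of $\mathcal L_D^\dagger-\lambda_D$ satisfies
$$|p|\ge C^{-1}(|\xi|+D|\xi|^2),\qquad |\partial_x^\alpha\partial_\xi^\beta p|\le C|p||\xi|^{-|\beta|},$$
uniformly in small $D$. The elliptic parametrix construction is therefore uniform in $D$. With (S1), it gives $\|B_1u\|_N\le C\|u\|_{-k}$ for all $N$ and $k$.

For $\Phi$ close to $\phi_t$, the operator $B$ is microlocally the identity on the image of the microsupport of $B_2$. Egorov's theorem, Gårding's inequality and interpolation give
$$\|B_2(\chi\,u\circ\Phi)\|_N\le C_t2^{-N}\|Bu\|_N+C_{t,N,k}\|u\|_{-k}.$$
Here $C_t$ depends only on the Jacobian of $\phi_t$, and not on $N$. The estimate involves finitely many derivatives of $\Phi$, so it is uniform on $\mathcal E$. Insert it in (S1), take $N$ large, and absorb the first term. We obtain
$$\|Bu\|_N\le C\|u\|_{-k}\qquad\text{for all }N,k\text{ and all small }\epsilon. \tag{S2}$$

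**Compactness near $\Gamma$.** For large $t$, we have $|\xi_t|<|\xi|/2$ on a thin cone about $\Gamma$. Choose $\epsilon$ so small that $1-B$ is microsupported in this cone. The same tools give
$$\|(1-B)(\chi\,u\circ\Phi)\|_{-k}\le C_t2^{-k}\|u\|_{-k}+C_{t,k}\|u\|_{-k-1}.$$
For one large $k$, this estimate, (S1) and (S2) give
$$\|u\|_{-k}\le C\|u\|_{-k-1}. \tag{S3}$$

**Normalization.** By (A3), Sobolev embedding and interpolation, $M_D\le D^{-C}\|u\|_{-k}^{1/2}M_D^{1/2}$. Normalize so that $\|u\|_{-k}=1$. Then $M_D\le D^{-2C}$, and all the omitted terms are $O(D^\infty)$.

By (S1), $Q_D$ is bounded in $H^{-k}_{\rm loc}(\Omega)$. By Rellich's theorem, a subsequence converges in $H^{-k-1}_{\rm loc}$, and (S3) shows that the limit $Q_*$ is nonzero. It solves $f\cdot\nabla Q_*=\lambda Q_*$. Estimate (S2) holds for arbitrarily large cutoffs $\chi$, so the convergence takes place in Hörmander's space $\mathcal D'_\Gamma$. Restrictions to submanifolds transversal to $E^{ws}$ therefore exist and converge [14, Theorem 8.2.4].

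Finally, to prove (3.1), take $\chi=1$ near the curves and write $u=Bu+(1-B)u$. Choose $\epsilon$ so small that $|\xi\cdot c'|\ge C^{-1}|\xi|$ on $\mathcal C_{2\epsilon}$. The first term is uniformly bounded by (S2). For the second, repeated integration by parts along $c$ shows that $(1-B)^*$, applied to the measure $\zeta\,ds$ on $c$, has $H^k$ norm at most $C\|\zeta\|_{C^r}$. Here $r$ depends only on $k$ and $n$. This proves the first bound. The second follows by applying the same argument to $\nabla Q_D$ along the linear interpolation between two nearby curves, after increasing $r$. ∎
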